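# On Saving Outliers with a Single Neighbor: A Short Proof of NP-Completeness over Finite Domains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Outlier saving asks whether an outlying tuple can be moved by at most δ so that it gains η neighbors within distance ε. Song, Gao, Huang and Wang (SIGMOD 2021) showed that this problem is NP-complete, sketching a reduction from the Minimum Valid Outlier Descriptor problem. We give a complete proof in their setting of finite attribute domains and $L^2$ distance. It reduces from Partition, uses a data set of one tuple, and rests on one identity. It also answers a question they left open: over finite domains, the problem is NP-complete (in the weak sense) for every fixed number of tuples. Two separate reductions, with a growing number of tuples, show strong NP-completeness for Boolean attributes under each fixed $L^p$ distance with integer $p\ge1$, and for unrestricted integer or real attributes under $L^2$.

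## 1 INTRODUCTION

A wrong value in one attribute can push a tuple out of its cluster. Song et al. [9] repair such a tuple by the cheapest change of values that gives it enough close neighbors. Their Theorem 1 states that the corresponding decision problem is NP-complete, which motivates their approximation algorithm.

The published argument is a sketch. It starts from a covering problem on outlier descriptors, whose hardness is established in [3], and states the intended equivalence without giving the construction. A full proof must also respect two side conditions: the tuple to be saved must be an outlier, and the other tuples must not be.

### 1.1 Outlier Saving with One Neighbor

We show that the problem is hard even when there is no choice of neighbors. Put the outlier at $-a$ and the only other tuple at $a$. The ideal adjustment is the midpoint $0$. If no attribute may take the value $0$, the best one can hope for is a vector of signs that is equally far from both tuples. Finding such a vector is the Partition problem.

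**Example 1.** *Let $a=(1,2,3)$, let attribute $i$ have domain $\{\pm1,\pm a_i\}$, and let $\varepsilon=\delta=4.2$. A squared distance of 17 is allowed, while 18 is not. The outlier $-a$ has squared distance 56 to $a$. The adjustment $(1,1,-1)$ has squared distance 17 to both $-a$ and $a$, so it saves the outlier. It corresponds to $1+2-3=0$. The unbalanced vector $(1,1,1)$ fails, since its squared distance to $-a$ is 29.*

### 1.2 Finite Domains versus Continuous Domains

In [9, Section 2.3], each attribute has a finite domain whose values can be enumerated, and the default distance is $L^2$. We prove the theorem in this model. For numerical data, one might instead allow every real value. The one-tuple argument then fails, because the midpoint is available. We treat that model separately, so that NP-completeness holds under either reading.

### 1.3 Contribution

We prove the theorem of [9], for finite domains and $L^2$ distance, as Theorem 1. **The whole proof is in Section 2.** The only result it cites is the NP-completeness of Partition.

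We deduce in Corollary 2 that, in the same model, the problem stays NP-complete for every fixed number of tuples. This case was left open in [9, Section 2.3].

We add two results that Theorem 1 does not need. When the number of tuples may grow, the problem is strongly NP-complete for Boolean attributes (Proposition 3), and for integer or real attributes under $L^2$ (Proposition 4).

## 2 PROBLEM STATEMENT

Sections 2.1 and 2.2 fix the notation and the problem. Section 2.3 proves the theorem.

### 2.1 Preliminaries on Distances

Tuples have $m$ attributes. Unless stated otherwise, each attribute has a finite domain listed in the input, and a rational-valued metric $\Delta_i$ computable in polynomial time. Numerical attributes use the absolute difference. The $L^p$ distance of two tuples is
$$\Delta(x,y)=\Big(\sum_{i=1}^m \Delta_i(x_i,y_i)^p\Big)^{1/p},$$
with $p=2$ by default. For a set $r$ of $n$ tuples, the *ε-neighbors* of $x$ form the set
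$$r_\varepsilon(x)=\{t\in r \mid \Delta(x,t)\le\varepsilon\}.$$
As in [9, Formula 4], a tuple of $r$ is one of its own neighbors. A tuple $x$ is an *outlier* if $|r_\varepsilon(x)|<\eta$.

To keep thresholds rational, we round roots. For a positive integer $N$, let $\rho_p(N)$ be a rational with
$$N\le\rho_p(N)^p<N+1 .$$
The admissible interval is longer than $1/(p(N+1))$, so binary search finds a multiple of this number in it. We write $\rho$ for $\rho_2$.

### 2.2 Value Adjustment as a Decision Problem

**Definition 1 (DISC [9]).** *The input consists of rationals $\varepsilon,\delta>0$, a positive integer $\eta$, a set $r$ containing no outlier, and an outlier $t_o$. The question is whether some tuple $x$ over the attribute domains has*
$$|r_\varepsilon(x)|\ge\eta \qquad\text{and}\qquad \Delta(t_o,x)\le\delta .$$
*We call such an $x$ a* solution.

The two conditions on $r$ and $t_o$ can be checked in polynomial time. All our reductions satisfy both.

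### 2.3 Hardness Analysis

Partition asks, for positive integers $a_1,\dots,a_m$, whether $\langle x,a\rangle=0$ for some $x\in\{-1,1\}^m$. It is NP-complete [6].

**Theorem 1.** *DISC with finite domains and $L^2$ distance is NP-complete. This holds even when $n=\eta=1$ and each domain consists of at most four integers.*

**Proof.** The problem is in NP: guess $x$, and compare its $n+1$ squared distances with $\varepsilon^2$ and $\delta^2$.

Given a Partition instance $a$, let attribute $i$ have domain $\{\pm1,\pm a_i\}$. Put $N=m+\|a\|^2$ and
$$t_o=-a,\qquad r=\{a\},\qquad \eta=1,\qquad \varepsilon=\delta=\rho(N).$$
This takes polynomial time. Squared distances are integers, so a distance is at most $\rho(N)$ exactly when its square is at most $N$. The tuple $a$ is its own neighbor, and $t_o$ is an outlier because $\|2a\|^2\ge 3m+\|a\|^2>N$.

A tuple $x$ is a solution exactly when
$$\max\{\|x+a\|^2,\ \|x-a\|^2\}\;=\;\|x\|^2+\|a\|^2+2\,|\langle x,a\rangle| \tag{1}$$
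is at most $m+\|a\|^2$. Every $x_i$ is a nonzero integer, so $\|x\|^2\ge m$, with equality exactly when $x\in\{-1,1\}^m$. Hence $x$ is a solution if and only if $x\in\{-1,1\}^m$ and $\langle x,a\rangle=0$. □

## 3 FURTHER SETTINGS

Section 3.1 draws consequences of the construction above. Sections 3.2 and 3.3 give independent reductions in which all numbers are polynomially bounded. Both start from Clique, the NP-complete problem of deciding whether a graph has $k$ pairwise adjacent vertices [6].

### 3.1 Fixed Number of Tuples

When $\eta=1$, no tuple of $r$ can be an outlier. We may therefore add unreachable tuples freely.

**Corollary 2.** *For every fixed $n\ge1$ and every fixed rational $\delta_0>0$, DISC with finite domains and $L^2$ distance is NP-complete on instances with $n$ tuples and $\delta=\delta_0$.*

**Proof.** Take the instance of Theorem 1 and the integer $B=N+1>\varepsilon=\delta$. Add an attribute with domain $\{0,B,\dots,(n-1)B\}$, on which $t_o$ and $a$ have value $0$. Add $n-1$ tuples with values $B,\dots,(n-1)B$ on this attribute and arbitrary domain values elsewhere.

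Any tuple within $\delta$ of $t_o$, including $t_o$ itself, has value $0$ on the new attribute. It is thus farther than $\varepsilon$ from every new tuple. So $t_o$ remains an outlier and the answer is unchanged. Finally, multiply all attribute values and both thresholds by $\delta_0/\delta$. □

For $n\ge3$, two of the new tuples can be taken to be all $1$ and all $-1$ on the old attributes. Hardness then holds even if adjustments may use only values that occur in $r\cup\{t_o\}$.

For fixed $n$ and integer attribute distances, the hardness is only weak. Indeed, let $M=\lfloor\max(\varepsilon,\delta)^2\rfloor+1$. Process the attributes in order, recording the reachable vectors of partial squared distances to $t_o$ and the $n$ tuples, with each entry capped at $M$. There are at most $(M+1)^{n+1}$ such vectors, and the final ones decide the instance in pseudo-polynomial time.

### 3.2 Boolean Attributes

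Intuitively, we now make the triangle inequality tight. An adjustment can then reach a tuple only by spending its entire budget on moving toward that tuple.

**Proposition 3.** *For every fixed integer $p\ge1$, DISC with $L^p$ distance and all domains $\{0,1\}$ is strongly NP-complete.*

**Proof.** Membership in NP is as before, using $p$-th powers.

Let $(V,E)$ and $k$ be a Clique instance, with $m=|V|$. We may assume $6\le k<m$, by adding six universal vertices, raising $k$ by six, and then adding an isolated vertex. We may also assume $|E|\ge\binom k2$, since otherwise the answer is no.

Use one attribute per vertex, and identify tuples with subsets of $V$. Then $\Delta(X,Y)^p=|X\triangle Y|$, the size of the symmetric difference. Put
$$t_o=V,\qquad r=E,\qquad \eta=\tbinom k2,\qquad \varepsilon=\rho_p(k-2),\qquad \delta=\rho_p(m-k).$$
Two edges differ in at most $4\le k-2$ attributes, so $r$ contains no outlier. The tuple $t_o$ differs from every edge in $m-2>k-2$ attributes, so it is an outlier.

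A set $X$ is within $\delta$ of $t_o$ exactly when $|X|\ge k$. For such a set and an edge $e$,
$$|X\triangle e|=|X|+2-2|X\cap e|\ \ge\ k-2,$$
with equality exactly when $|X|=k$ and $e\subseteq X$. The solutions are therefore the $k$-sets containing $\binom k2$ edges, that is, the $k$-cliques. □

### 3.3 Unrestricted Numerical Attributes

Intuitively, we represent vertices by vectors so that the longest possible sum of $k$ of them comes from a clique. A large common coordinate keeps the tuples close to each other and far from the outlier.

**Proposition 4.** *DISC with $L^2$ distance is strongly NP-complete when every domain is $\mathbb Z$, and also when every domain is $\mathbb R$ and the input is rational.*

**Proof.** *Membership.* Over $\mathbb Z$, a solution lies within $\delta$ of $t_o$, so it has polynomial size.

Over $\mathbb R$, guess $\eta$ tuples of $r$, and let $Q$ consist of these and $t_o$. Put $\theta_q=\delta$ for $q=t_o$, and $\theta_q=\varepsilon$ otherwise. We must decide whether
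$$\min_x\ \max_{q\in Q}\ \big(\|x-q\|^2-\theta_q^2\big)\le0 .$$
The minimum is attained. It equals the minimum of $\|x\|^2+z$ subject to $z\ge\|q\|^2-2\langle x,q\rangle-\theta_q^2$ for all $q\in Q$. A convex quadratic function with rational coefficients can be minimized exactly over a rational polyhedron in polynomial time [7].

*Construction.* Take a Clique instance on vertices $1,\dots,n$ with $3\le k\le n$. Use one attribute for each unordered pair of vertices, and one extra attribute. For each vertex $v$, define a vector $u_v$ as follows.

- It equals $3n$ on the extra attribute, and $0$ on pairs not containing $v$.
- On a pair $\{v,w\}$, it equals $-1$ if $v>w$ and $v,w$ are non-adjacent, and $1$ otherwise.

Then $\|u_v\|^2=9n^2+n-1$. For $v\ne w$, the product $\langle u_v,u_w\rangle$ is $9n^2+1$ if $v,w$ are adjacent, and $9n^2-1$ if not. In particular, the vectors are distinct. Put
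$$D=9k^2n^2+k(n+k-2),\qquad L=4k^2(9n^2+n-1).$$
For a $k$-set $S$ of vertices containing $\mu$ non-adjacent pairs, the sum $s=\sum_{v\in S}u_v$ satisfies
$$\|s\|^2=D-4\mu. \tag{2}$$
The instance is
$$t_o=0,\qquad r=\{2k\,u_v \mid 1\le v\le n\},\qquad \eta=k,\qquad \varepsilon=\rho(L-3D),\qquad \delta=\rho(D).$$
Since $n+k-2\le2(n-1)$, we have
$$L-3D=9k^2n^2+4k^2(n-1)-3k(n+k-2)\ \ge\ 9k^2n^2 .$$
Squared distances within $r$ are at most $8k^2n$, so $r$ contains no outlier. Every tuple of $r$ has squared norm $L>\varepsilon^2$, so $t_o$ is an outlier.

*Equivalence.* If $S$ is a $k$-clique, then $\|s\|^2=D$ and $\langle s,u_v\rangle=D/k$ for each $v\in S$. Hence $\|s-2k\,u_v\|^2=L-3D$ for each $v\in S$, and $s$ is an integer solution.

Conversely, let $x$ be a real solution, and let the $k$-set $S$ index $k$ of its neighbors. Averaging the inequalities $\|x-2k\,u_v\|^2<L-3D+1$ over $v\in S$ gives
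$$\|x\|^2-4\langle x,s\rangle<1-3D .$$
Adding $\|x\|^2<D+1$ and halving gives $\|x\|^2-2\langle x,s\rangle<1-D$. By Formula 2,
$$0\le\|x-s\|^2<1-4\mu .$$
Thus $\mu=0$, and $S$ is a clique. □

Over $\mathbb R$ with fixed $n$, the membership test can be run on every $\eta$-subset of $r$ in polynomial time. So Corollary 2 does not extend to real domains unless P = NP.

## 4 RELATED WORK

**Outlier Saving.** The problem and its NP-completeness are due to Song et al. [9], and theirs is the only earlier proof we know. It passes through the descriptor problem of Davidson and Ravi [3]. Our proof removes this intermediate problem and has no covering structure to encode. With one tuple, each side condition takes one line to verify.

**Partition and Balls.** The closest argument to Theorem 1 is that of Xia, Yang and Wang [10, Section 2.2], for the Chebyshev center of an intersection of balls. They also express $\langle x,a\rangle=0$ by two opposite balls, and they use the expansion in Formula 1. They force a sign vector with $2m$ further balls and a maximization of $\|x\|$. Here the attribute domains do that work, and the two remaining balls are exactly the cost bound and the neighbor condition of DISC.

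Ari and Hildebrand [1] use a ball constraint to force integer variables to be binary, in a hardness proof for integer optimization over balls. Barceló et al. [2, Theorem 4] reduce Knapsack to finding nearest-neighbor counterfactuals under $L^1$ with only two data points. Thus the ingredients of our proof are known. What we contribute is their use for outlier saving.

**Enclosing Balls and Strings.** Without the cost bound, DISC contains Closest String [5] and the smallest ball enclosing $k$ points [8]. Deriving hardness from those problems imports their reductions, and still leaves the side conditions to be arranged. Proposition 3 uses the encoding of edges by strings with two ones, as in Fellows, Gramm and Niedermeier [4]. Proposition 4 adapts Shenmaier's idea [8] of representing vertices by incidence vectors so that cliques fit in the smallest balls. The signs and the common coordinate let us handle arbitrary graphs and keep $r$ free of outliers.

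## 5 CONCLUSION

Over finite domains with $L^2$ distance, saving an outlier with one prescribed neighbor already expresses Partition. This proves the NP-completeness theorem of [9] from a single identity, and settles the case of a fixed number of tuples in that model. When the number of tuples may grow, the problem is strongly NP-complete under $L^2$ for Boolean, integer and real attributes.

## REFERENCES

[1] C. Ari and R. Hildebrand. Integer maximization over $\ell_p$ balls: Hardness and exact algorithms. arXiv:2609.15114, 2026.

[2] P. Barceló, A. Kozachinskiy, M. Romero Orth, B. Subercaseaux, and J. Verschae. Explaining $k$-nearest neighbors: Abductive and counterfactual explanations. arXiv:2501.06078, 2025.

[3] I. Davidson and S. S. Ravi. A framework for determining the fairness of outlier detection. In *ECAI*, pages 2465–2472, 2020.

[4] M. R. Fellows, J. Gramm, and R. Niedermeier. Parameterized intractability of motif search problems. arXiv:cs/0205056, 2002.

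[5] M. Frances and A. Litman. On covering problems of codes. *Theory Comput. Syst.*, 30(2):113–119, 1997.

[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[7] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5):223–228, 1980.

[8] V. V. Shenmaier. The problem of a minimal ball enclosing $k$ points. *J. Appl. Ind. Math.*, 7(3):444–448, 2013.

[9] S. Song, F. Gao, R. Huang, and Y. Wang. On saving outliers for better clustering over noisy data. In *SIGMOD*, 2021. doi:10.1145/3448016.3457271.

[10] Y. Xia, M. Yang, and S. Wang. Chebyshev center of the intersection of balls: Complexity, relaxation and approximation. arXiv:1901.07645, 2019.
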